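# Effect of Quantizer Design on Trainability: Sharp Limits for Overlap-Concentrated Algorithms in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which set of $K$ weight values lets a training algorithm fit its data most accurately. We study unregularized linear regression with Gaussian data, $M$ samples and $N$ quantized weights. We let $N\to\infty$ and then $K\to\infty$, with $N/M=\gamma K/\ln K$. The precision of a fit is minus the logarithm of its root-mean-square training error. Our algorithmic limits concern overlap-concentrated algorithms, a class that contains the Lipschitz ones. With the quantization range tuned, we prove three results. (i) Exhaustive search reaches precision $\sim\gamma K$ with both the uniform and the non-uniform quantizer of Kashiwamura, Sakata and Imaizumi. (ii) Within the class, the best precision is $O(\ln K)$ for the uniform quantizer and $\sim K\min\{\kappa\gamma,\frac12\ln2\}$ for the non-uniform one, where $\kappa=0.9606\ldots$. (iii) Over all sets of $K$ values, the best precision within the class is $\sim\beta K$, where $\beta+\sinh\beta=2\gamma$, and a logarithmic quantizer of base $e^\beta$ attains it. A polynomial-time matching pursuit in the class achieves both sharp limits.

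## 1. Introduction

Storing weights in a few bits turns training into a discrete optimization problem. The quantizer then determines both which fits exist and which of them an algorithm can find. Quantizers are usually designed for a small rounding error, and much less is known about their effect on the search.

Kashiwamura, Sakata and Imaizumi [1] compared a uniform and a non-uniform quantizer in linear regression by the replica method. They reported that the non-uniform one is stable over a wider range of hyperparameters. Their criterion concerns a fixed point of one message-passing algorithm, so it leaves two questions open. Is the non-uniform quantizer really easier to train? Which quantizer is the easiest?

In this study, we answer both questions for the training error of a heavily overparameterized Gaussian linear model with many levels $K$. We consider overlap-concentrated algorithms, that is, those whose outputs on two correlated data sets have a self-averaging overlap. In the regime of Section 2, we establish the following points.

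- The two quantizers of [1] contain equally precise fits, to leading order.
- With the uniform quantizer, algorithms in the class find a vanishing fraction of the available digits. With the non-uniform one they can find about $96.06\%$, and no more, until its levels run out.
- Among all sets of $K$ real values, a logarithmic one is asymptotically optimal for the class. Its base is an explicit function of the degree of overparameterization.

We also construct a polynomial-time algorithm that attains the sharp limits.

### 1.1. Related Studies

Logarithmic weights were used for neural networks in [2], and bases other than two have been tested on language models [3, 4]. The dynamics of straight-through training in quantized regression is analyzed in [5].

Our algorithm descends from matching pursuit [6]. Greedy selection with geometrically decreasing coefficients attains the Gaussian rate-distortion function in sparse regression codes [7]. Müller, Gäde and Bereyhi [8] studied greedy selection with power-of-two coefficients and exponentially many columns. Assuming a uniformly distributed rounding error, they estimated that a fraction $1/27$ of the gain per step is lost, which is close to our $1-\kappa$. These works analyze particular encoders, whereas our main task is to bound every algorithm in a class, for every alphabet.

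Overlap concentration was introduced by Huang and Sellke [9], and we use a weak form of it. Algorithmic barriers for the symmetric binary perceptron appear in [10]. The closest work to our upper bounds is that of Huang, Sellke and Sun [11], who characterize Lipschitz algorithms for spherical and binary weights by stochastic control; see also [12]. Revealing the data along a Brownian motion and reducing to a scalar martingale are their ideas. Our Proposition 1 adapts them to general alphabets at high precision. The new steps are the sharp solution of the scalar problem over many scales and the optimization over alphabets.

Second-moment existence results are known for binary weights [13] and for overdetermined integer programs [14]. Appendix C uses the same method.

## 2. Problem Setup

### 2.1. Quantization

An *alphabet* is a set $\Omega\subset\mathbb R$ of $K$ levels. In the notation of [1], $K=n_p+1$ and the number of bits is $b=\log_2(K+1)$.

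#### 2.1.1. Uniform Quantization

The alphabet $\Omega_{\rm u}(\omega)$ consists of $K$ equally spaced points from $-\omega$ to $\omega$.

#### 2.1.2. Non-Uniform Quantization

In $\Omega_{\rm nu}(\omega)$, the cells double in width away from the origin. The levels are, for $0\le j\le L$,
$$
\pm\omega\frac{2^j-1}{2^L-1}\quad(K=2L+1),\qquad \pm\omega\frac{2^{j+2}-3}{2^{L+2}-3}\quad(K=2L+2).
$$
Consecutive positive levels have ratio at least $2$, and the smallest gap is at least $\omega2^{-K/2}$.

### 2.2. Learning Problem with Linear Model

As in [1], we observe $X\in\mathbb R^{M\times N}$ and $y=Xw^0+\varepsilon$. The entries of $X$, $w^0$ and $\varepsilon$ are independent centered Gaussians with variances $1/N$, $\rho$ and $\sigma^2$. There is no ridge penalty. We fix $\rho,\sigma,\gamma>0$ and set
$$
M=\lfloor\alpha N\rfloor,\qquad \alpha=\frac{\ln K}{\gamma K},\qquad\theta=\sqrt{2\ln K}.
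$$
We always let $N\to\infty$ before $K\to\infty$. In this scaling the weights carry $\gamma K$ nats per sample, which is comparable to the number of scales that $K$ levels can cover. We write $\|x\|_N=\|x\|/\sqrt N$ for vectors of any length.

An *algorithm* is a sequence of measurable maps from $(X,y)$ and an independent seed to $\hat w\in\Omega^N$. It *reaches precision* $P$ if
$$
\Pr\big(\|y-X\hat w\|^2\le Me^{-2P}\big)\to1\qquad(N\to\infty).
$$

### 2.3. Class of Algorithms

Let $\hat w^{(t)}$ be the output when $(X,\varepsilon)$ is replaced by a jointly Gaussian copy with entrywise correlation $t$. The seed and $w^0$ are kept, and $y$ is recomputed. The algorithm is *overlap-concentrated* if
$$
\sup_{0\le t\le1}\operatorname{Var}\big(\langle\hat w,\hat w^{(t)}\rangle/N\big)\to0 .
$$
By the Gaussian Poincaré inequality, the following condition is sufficient.

**(L)** For each $\eta>0$ there are maps $F_N$ of the standardized Gaussian inputs, including a Gaussian seed, with Lipschitz constants bounded in $N$ and $\limsup_N\mathbb E\|\hat w-F_N\|_N^2\le\eta$.

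Let $P_{\rm opt}(\Omega)$ be the supremum of the precisions reached by all algorithms, including exhaustive search. Let $P_{\rm alg}(\Omega)$ be the supremum over overlap-concentrated algorithms.

## 3. Martingale Analysis

The function
$$
f(\beta)=\beta+\sinh\beta
$$
governs our results. For a finite set $\mathcal A\subset(0,\infty)$, put $D_{\mathcal A}(u)=\max_{a\in\mathcal A}(2ua-a^2)$. The maximum is attained at the point nearest to $u$. If $a<a'=ae^\beta$ are neighbors in $\mathcal A$, splitting the integral at their midpoint gives
$$
\int_a^{a'}\frac{2u\,du}{D_{\mathcal A}(u)}=\frac{a'-a}{2a}+\frac{a'-a}{2a'}+\ln\frac{a'}a=f(\beta).\tag{1}
$$

Heuristically, a greedy method assigns an amplitude $a$ to the columns best correlated with the residual. In suitable units, this lowers the squared residual $u^2$ at rate $2ua-a^2$ per unit of entropy. Each level then costs $f(\beta)$ by (1), and the total budget is $2\ln K/\alpha=2\gamma K$. The next two propositions show that every algorithm in the class pays this cost. They are proved in Appendices A and B.

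**Proposition 1.** *There is $C=C(\gamma,\sigma)$ such that the following holds for large $K$. Suppose that an overlap-concentrated algorithm reaches precision $P$ on $\Omega$. Then there is a law $p$ on $\Omega$ such that, for every sequence $K^{-4}\ge v_0>\dots>v_n\ge K^2e^{-2P}$, there are $W\sim p$, a filtration $(\mathcal G_k)$ and standard Gaussians $Z_1,\dots,Z_n$ with*
$$
\mathbb E\big(W-\mathbb E[W|\mathcal G_k]\big)^2=v_k,\qquad
\mathbb E[WZ_k]\ge\sqrt{\alpha(v_{k-1}-v_k)}-\frac CK\sqrt{\alpha v_{k-1}}.\tag{2}
$$
*Each $Z_k$ is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$.*

**Proposition 2.** *Let $T$ be a large perfect square, and let $K$ be large given $T$. Take $P$ and $W\sim p$ from Proposition 1. Let $K^2e^{T-P}\le g\le K^{-2}$ and $g'=ge^{-T}$. Suppose that $W=W^\sharp+Y+R$, where the three terms are functions of $W$ satisfying the following conditions.*

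1. *The level sets of $W^\sharp$ in $\Omega$, called clusters, are at distance at least $g$ from each other, and $|W-W^\sharp|\le T^8g$.*
2. *$|R|\le T^8g'$, and $|\mathbb E[RZ]|\le T^8g'\theta/K$ for every standard Gaussian $Z$ coupled with $W$.*
3. *$\Pr(Y\ne0)\le T^4/K$, and $(W^\sharp,|Y|)$ takes at most $r\le T^2$ values on $\{Y\neq0\}$.*

*Then, with $C(W)$ the cluster of $W$,*
$$
\mathcal C:=\frac2\alpha\,\mathbb E\Big[1_{Y\ne0}\ln\big(e+Kp(C(W))\big)\Big]\ \ge\ \Big(1-\frac{12}T\Big)(r+1)\,f\Big(\frac{T-3\sqrt T}{r+1}\Big).\tag{3}
$$
*The thresholds for $T$ and $K$ do not depend on $\Omega$, $P$ or $g$.*

We will use three standard bounds for a standard Gaussian $Z$ and an event $A$ of probability $q$. In the first, $A'\supset A$ is an event independent of $Z$:
$$
|\mathbb E[Z1_A]|\le q\sqrt{2\ln\tfrac{\Pr(A')}{q}},\qquad
|\mathbb E[Z1_A]|\le(1+Kq)\frac\theta K,\qquad
\mathbb E[Z^21_A]\le4q\ln\tfrac{\sqrt2}q.\tag{4}
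$$
The first and third follow from Jensen's inequality for $e^{tZ}$ and $e^{Z^2/4}$. The second follows from the first.

## 4. Result

### 4.1. Exhaustive Search

**Theorem 1.** *In the setting of Section 2, $P_{\rm opt}(\Omega)\le\gamma K+O(1)$ uniformly over alphabets. For $\Omega=\Omega_{\rm u}(K)$ and $\Omega=\Omega_{\rm nu}(K)$, we have $P_{\rm opt}(\Omega)/K\to\gamma$.*

### 4.2. Uniform and Non-Uniform Quantization

**Theorem 2.** *In the setting of Section 2,*
$$
\sup_{\omega>0}P_{\rm alg}(\Omega_{\rm u}(\omega))\le4\ln K+O(1),\qquad
\frac1K\sup_{\omega>0}P_{\rm alg}(\Omega_{\rm nu}(\omega))\to\min\Big\{\kappa\gamma,\frac{\ln2}2\Big\},
$$
*where $\kappa=2\ln2/(\ln2+\frac34)=0.9606\ldots$. A polynomial-time overlap-concentrated algorithm with $\omega=K$ comes arbitrarily close to this limit.*

### 4.3. Optimal Quantizer

**Theorem 3.** *In the setting of Section 2, let $\beta>0$ solve $\beta+\sinh\beta=2\gamma$. Then*
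$$
\frac1K\sup_{|\Omega|=K}P_{\rm alg}(\Omega)\to\beta .
$$
*A polynomial-time overlap-concentrated algorithm on the alphabet $\{0\}\cup\{Ke^{-\beta j}:0\le j\le K-2\}$ comes arbitrarily close to this limit.*

The table lists the limits of $P_{\rm alg}/K$. The exhaustive-search value is $\gamma$ itself.

| $\gamma$ | uniform | non-uniform | best alphabet | best base $e^\beta$ |
|---|---|---|---|---|
| 0.1 | 0 | 0.0961 | 0.0999 | 1.11 |
| 0.3 | 0 | 0.288 | 0.298 | 1.35 |
| 1 | 0 | 0.347 | 0.930 | 2.53 |
| 3 | 0 | 0.347 | 2.076 | 7.97 |

We draw three conclusions for this regime.

(I): The advantage of non-uniform quantization suggested in [1] is real for this class, and at leading order it is purely algorithmic. The reachable precision is $O(b)$ for the uniform quantizer and of order $2^b$ for the non-uniform one.

(II): No alphabet lets the class match the best exhaustive search, since $\beta<\gamma$. For $\omega=K$ and large $K$, the exact minimizer is therefore not overlap-concentrated under either quantizer of [1].

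(III): The optimal base increases with overparameterization. The alphabet in Theorem 3 has no sign bit, so it covers twice as many scales as a signed logarithmic one.

Theorem 1 is proved in Appendix C. The lower bounds in Theorems 2 and 3 are proved in Section 5.

### 4.4. Proof of the Upper Bounds

Let an overlap-concentrated algorithm reach precision $P$, and take $p$ from Proposition 1. By Theorem 1, $P\le\gamma K+O(1)$. We apply Proposition 2 with $g=e^{-x}$ and
$$
x\in I=[\,2\ln K,\ P-T-2\ln K\,].
$$

**Smallest gap.** Let $g_{\min}$ be the smallest gap of $\Omega$. If $g\le g_{\min}$, the choice $W^\sharp=W$, $Y=R=0$ contradicts (3). Hence
$$
P\le\max\{\ln(1/g_{\min}),\,2\ln K\}+2\ln K+O(1).\tag{5}
$$
If $\Omega\subset[-1/K,1/K]$, then $\|X\hat w\|\le2\sqrt N/K\le\|y\|/2$ with high probability, so $P\le O(1)$. We may therefore assume $\omega\ge1/K$. Then (5) gives $P\le4\ln K+O(1)$ for $\Omega_{\rm u}$, and $P\le\frac K2\ln2+O(\ln K)$ for $\Omega_{\rm nu}$.

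**Non-uniform quantizer.** Take
$$
W^\sharp=W1_{|W|>2g},\qquad Y=W1_{g'<|W|\le2g},\qquad R=W1_{|W|\le g'}.
$$
Condition 1 holds because consecutive positive levels have ratio at least $2$. Put
$$
\mathcal H(x)=\sum_{d\in\Omega,\ 0<|d|\le2g}(1+Kp(d))\min\{1,|d|/g'\}.
$$
If $\mathcal H(x)\le T^2$, then (4) gives conditions 2 and 3 with $r=\lfloor T/\ln2\rfloor+2$. In that case (3) reads $\mathcal C\ge(1-o_T(1))\,Tf(\ln2)/\ln2$.

Since $\int\mathcal H\,dx\le2K(T+2)$, this applies to all $x\in I$ outside a set of length $O(K/T)$. On the other hand, $\int\Pr(Y\ne0)\,dx\le T+1$, so $\int\mathcal C\,dx\le(2\gamma+o(1))K(T+1)$. Letting $K\to\infty$ and then $T\to\infty$ gives
$$
\limsup P/K\le2\gamma\ln2/f(\ln2)=\kappa\gamma .
$$

**Arbitrary alphabet.** Cut the $K-1$ gaps of $\Omega$ in order of decreasing length $g_e$. Gap $e$ splits a block $C_e$ in two. Let $A_e$ be the part of smaller mass and $p_e=p(A_e)$, with ties broken arbitrarily. For a block $B$, let $\operatorname{rep}(B)$ be the level reached by always following the heavier part.

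Any $k$ splits with $p_e\ge s$ produce $k+1$ disjoint blocks of mass at least $s$. So the $k$-th largest $p_e$ is at most $1/k$, and $\chi_e=\sqrt{1+Kp_e}$ satisfies $\sum_e\chi_e\le3K$.

Cutting all gaps longer than $g$ gives the *coarse* blocks. Cutting all gaps longer than $g'$ gives the *fine* blocks. Let $W^\sharp$ and $W^\sharp+Y$ be the representatives of the coarse and the fine block of $W$. Then
$$
R=\sum_{g_e\le g'}d_e1_{A_e}(W),\qquad d_e=\operatorname{rep}(A_e)-\operatorname{rep}(C_e),\qquad|d_e|\le\sum_{g_{\tilde e}\le g_e}g_{\tilde e}.
$$
Let $r(x)$ count the gaps with length in $(g',g]$, so that $\int r\,dx\le TK$. Now put
$$
\mathcal H(x)=\sum_{g_e\le g}\chi_e\min\{1,(g_e/g')^{1/4}\},\qquad\mathcal X=\{x\in I:\mathcal H(x)\le T^2\}.
$$
As $\int\mathcal H\,dx\le3K(T+4)$, we have $|\mathcal X|\ge P-o(K)-O(K/T)$.

We check the three conditions for $x\in\mathcal X$. Coarse blocks have diameter at most $\sum_{g_e\le g}g_e\le\mathcal H^4g\le T^8g$. Likewise, fine blocks have diameter at most $T^8g'$. For $g_e\le g'$ we have $|d_e|\le\sqrt{g_e}\sum_{g_{\tilde e}\le g'}\sqrt{g_{\tilde e}}$, so (4) gives
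$$
|\mathbb E[RZ]|\le\frac\theta K\Big(\sum_{g_e\le g'}\chi_e^2\sqrt{g_e}\Big)^2\le\frac\theta K\,\mathcal H^4g'\le T^8g'\frac\theta K .
$$
Exactly $r(x)\le T^2$ fine blocks have $Y\ne0$. Each lies in some $A_e$ with $g'<g_e\le g$, so $\Pr(Y\neq0)\le\mathcal H^2/K\le T^4/K$. Hence (3) applies.

Let $H_x\in[0,\ln K]$ be the entropy of the coarse partition under $p$. It is nondecreasing in $x$, and the fine partition has entropy $H_{x+T}$. For a fine block $B$ of positive mass with $Y\ne0$, inside a coarse block $C$,
$$
e+Kp(C)\le(e+T^4)\,p(C)/p(B).
$$
Since $\alpha K\to\infty$, this gives $\mathcal C\le\frac2\alpha(H_{x+T}-H_x)+o(1)$. Therefore $\int_{\mathcal X}\mathcal C\,dx\le2\gamma KT+o(K)$.

Put $\nu=\beta f'(\beta)-f(\beta)\ge0$. Convexity gives $f(z)\ge f'(\beta)z-\nu$ for $z\ge0$. Integrating (3) over $\mathcal X$ yields
$$
\frac{2\gamma KT+o(K)}{1-12/T}\ \ge\ f'(\beta)(T-3\sqrt T)|\mathcal X|-\nu\,(TK+|\mathcal X|).
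$$
Divide by $TK$, and let $K\to\infty$ and then $T\to\infty$. We obtain $f'(\beta)\limsup P/K\le2\gamma+\nu=\beta f'(\beta)$, uniformly over alphabets. ∎

## 5. Matching Pursuit Algorithm

**Proposition 3.** *Fix $\beta>0$ and $0<\mu<2\gamma/f(\beta)$, and let $J=\lfloor\mu K\rfloor$. Suppose that $\Omega$ contains $d_*,d_*+d_0,\dots,d_*+d_J$, where $|d_*|\le d_J$ and $d_j=(1+o(1))Ke^{-\beta j}$ uniformly in $j$. Then a polynomial-time overlap-concentrated algorithm reaches precision $\beta J-O(\ln K)$.*

For Theorem 3, take $d_*=0$ and $\mu\uparrow1$. For Theorem 2, take $\beta=\ln2$, let $d_*$ be the smallest nonnegative level, and let $\mu\uparrow\min\{\frac12,2\gamma/f(\ln2)\}$. The rest of this section proves Proposition 3.

**Removing the teacher.** Let $\Gamma=XX^\top$. The law of $(X,y)$ is invariant under right rotations of $X$. Hence $O=\Gamma^{-1/2}X$ is a uniformly random matrix with orthonormal rows, independent of $(\Gamma,y)$.

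Use the seed to draw an independent copy $\tilde\Gamma$ of $\Gamma$, and set $\tilde y=(\rho(1-\alpha)+\sigma^2)^{1/2}\,\mathbf 1\in\mathbb R^M$. Both $\|\Gamma^{-1/2}y\|^2/M$ and $\|\tilde\Gamma^{-1/2}\tilde y\|^2/M$ tend to $\rho+\sigma^2/(1-\alpha)$. Let $H$ be the reflection that exchanges the directions of these two vectors, and put $A=\tilde\Gamma^{1/2}H\Gamma^{-1/2}$.

Then $X'=AX=\tilde\Gamma^{1/2}HO$ has the law of $X$. Also $\|Ay-\tilde y\|_N\to0$ in probability, and $\|A^{-1}\|\le2$ with high probability. It therefore suffices to fit the deterministic vector $\tilde y$ with the columns $x_i'$ of $X'$.

**Schedule.** Fix a small $\eta>0$ and a large integer $Q$. For $s\ge1$, let $u_s=e^{-\beta(s-1)/Q}$, and let $a_s$ be the nearest power of $e^{-\beta}$, the larger one in a tie. Let $t_s>0$ be the smaller root of
$$
u_{s+1}^2=(u_s-a_st_s)^2+a_s^2t_s .
$$
The sequence $t_s$ has period $Q$, and $t_s=(1+O(1/Q))(u_s^2-u_{s+1}^2)/(2u_sa_s-a_s^2)$. By (1), its sum over a period is at most $(1+\eta)f(\beta)$ for large $Q$.

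Define sequences $r_s$ by $r_1=\mathbf e_1$ and
$$
r_{s+1}=(1-a_st_s/u_s)\,r_s+a_s\sqrt{t_s}\,\mathbf e_{s+1},
$$
where the $\mathbf e_j$ are coordinate vectors. Then $\|r_s\|=u_s$. By periodicity, $0<1-a_st_s/u_s\le q\,u_{s+1}/u_s$ for some $q<1$.

Keep the coordinates $s-G<j\le s$ of $r_s$ and normalize them to a unit vector $c_s$. The discarded part has norm at most $q^Gu_s$. Telescoping therefore gives
$$
\sum_{s=j}^{j+G-1}a_st_sc_{sj}=(1+O(q^G))(r_{jj}-r_{j+G,j})=(1+O(q^G))\,r_{jj}.\tag{6}
$$
Fix $G$ so that the last factor is within $\eta/4$ of $1$. Set $c_{00}=1$ and $c_{s0}=0$ for $s\geq1$. Constants below may depend on $\eta,Q,G$.

The rounds are $s=0,\dots,n=QJ$. Let $d(0)=d_0$, and let $d(s)=d_j$ when $a_s=e^{-\beta j}$. For $s\ge1$, put $p_s=(1+\eta)^2\alpha t_s/\theta^2$. The *density* of a set of columns is its size divided by $N$. We reserve the following disjoint sets:

- a pool of density $\eta$ for round $0$;
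- for each residue $k$ modulo $G$, a pool of density $(1+\eta)\sum_{s\equiv k}p_s$ for the rounds $s\geq1$ with $s\equiv k$;
- filler sets $F_s$, with densities $\tilde p_s$ chosen below.

For $s\ge1$, choose $\theta_s$ so that $\Pr(Z>\theta_s)$ equals $p_s$ divided by the scheduled remaining density of the pool. This ratio is of order $1/K$, so $\mathbb E[Z|Z>\theta_s]=(1+o(1))\theta$. Choose $\theta_0>0$ by $\eta d_0\mathbb E[Z1_{Z>\theta_0}]=\lim_N\|\tilde y\|_N$. Then $p_0:=\eta\Pr(Z>\theta_0)=o(1/K)$.

> **Algorithm 1. Scheduled matching pursuit**
>
> Initialize $w=0$ and $e_0=\tilde y/\|\tilde y\|$. For $s=0,\dots,n$:
>
> 1. Compute $\xi_{is}=\sqrt N\langle x_i',e_s\rangle$ for all unused columns.
> 2. Let $S_s$ be the unused columns of the current pool with $\sum_jc_{sj}\xi_{ij}>\theta_s$.
> 3. Set $w_i=d(s)$ on $S_s\cup F_s$, and put $z_s=d(s)\sum_{i\in S_s\cup F_s}x_i'$.
> 4. Let $e_{s+1}$ be the unit vector opposite to the part of $z_s$ orthogonal to $e_0,\dots,e_s$.
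>
> Output $w+d_*\mathbf 1$.

**Residual.** We use the usual Gaussian conditioning [15]. Before round $s$, reveal the used columns and the numbers $\xi_{ij}$ with $j<s$. These determine $e_s$. The components of the unused columns orthogonal to $e_0,\dots,e_{s-1}$ are still independent Gaussians.

So the $\xi_{ij}$ may be taken from an i.i.d. standard Gaussian array. Scores of different rounds in one pool use disjoint coordinates and are independent. The law of large numbers gives $|S_s|/N\to p_s$ and
$$
\frac{\langle z_s,e_j\rangle}{\sqrt N}\to b_{sj}:=d(s)\,p_s\,\mathbb E[\xi_{ij}\,|\,i\in S_s]\quad(j\le s),\qquad
\frac{\langle z_s,e_{s+1}\rangle}{\sqrt N}\to-d(s)\sqrt{\alpha(p_s+\tilde p_s)} .
$$
The vector $(\tilde y-X'w)/\sqrt N$ lies in the span of $e_0,\dots,e_{n+1}$. Its coordinate $0$ tends to zero by the choice of $\theta_0$. Its coordinate $j\ge1$ tends to
$$
d(j-1)\sqrt{\alpha(p_{j-1}+\tilde p_{j-1})}-B_j,\qquad B_j=\sum_{s=j}^nb_{sj}.\tag{7}
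$$
The numbers $B_j$ do not depend on the fillers.

Let $U=\alpha K/\theta$. For $s-G<j\le s$, we have $b_{sj}=(1+o(1))(1+\eta)^2Ua_st_sc_{sj}$. For $j\le s-G$, the coordinate $\xi_{ij}$ is biased only by one earlier rejection, and $b_{sj}=O(Ua_s/K)$. By (6),
$$
\left|\frac{B_j}{(1+\eta)^2Ur_{jj}}-1\right|\le\frac\eta3\qquad(1\le j\le n-G).
$$
For $j\ge2$ we also have $d(j-1)\sqrt{\alpha p_{j-1}}=(1+o(1))(1+\eta)Ur_{jj}$. Hence, for $2\le j\le n-G$, some $\tilde p_{j-1}\in[0,5\eta p_{j-1}]$ makes (7) vanish exactly. For $j=1$, a positive $\tilde p_0$ of order $1/K$ does the same. The remaining fillers are empty.

The total reserved density is at most $(1+O(\eta))\mu f(\beta)/(2\gamma)+\eta+o(1)$, which is below $1$ for small $\eta$. Only the last $G+1$ coordinates in (7) survive, and each is $O(Ue^{-\beta J})$. The shift $d_*\mathbf 1$ adds a root-mean-square error $O(Ke^{-\beta J})$. This gives the stated precision.

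**Overlap concentration.** Replace each threshold by a linear ramp of width $\delta$, and each "unused" indicator by the corresponding product of complements of ramps. Bound each normalizing denominator below by half its limiting size.

Consider the event on which $\Gamma$ and $\tilde\Gamma$ have spectra in $[\frac12,2]$, the norms of $w^0,\varepsilon,y$ are within a factor $2$ of typical, and the two unit vectors defining $H$ are at distance at least $1$. Its probability tends to one. On it, every operation is Lipschitz uniformly in $N$, and the number of rounds does not depend on $N$. The modified map thus extends to a globally Lipschitz map.

The scores of unused columns have Gaussian limiting laws, with no mass at the thresholds. By induction on the rounds, the limiting $\|\cdot\|_N$-distance between the two runs tends to zero with $\delta$. This proves (L). ∎

## 6. Discussion and Conclusion

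We determined the best training precision of overlap-concentrated algorithms over all alphabets in a heavily overparameterized Gaussian linear model. Two quantizers that are equivalent for exhaustive search can differ exponentially in the number of digits these algorithms fit. The proof shows why: an algorithm needs gaps of the alphabet near every scale through which the residual passes.

The upper bounds do not cover all polynomial-time algorithms. The results concern training error without a ridge penalty and make no claim about generalization. They are asymptotic in $K$, and we have not estimated their accuracy at practical bit widths. Finding the optimal alphabet at fixed $K$ and $\alpha$ remains open.

## Appendix A. Proof of Proposition 1

We use two published inequalities.

- **Gordon [16].** Let the matrix $A$ and the vectors $z,z'$ have independent standard Gaussian entries. For compact $S$ and continuous $\Phi$,
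$$
\mathbb E\min_{x\in S}\{\|Ax\|+\Phi(x)\}\ge\mathbb E\min_{x\in S}\{\|x\|\|z'\|-\langle z,x\rangle+\Phi(x)\}-\max_{x\in S}\|x\| ,
$$
where $z'$ has one entry for each row of $A$.
- **Talagrand [17].** The squared $W_2$ distance from a law to the standard Gaussian law is at most twice its relative entropy.

Here $K$ and $\Omega$ are fixed, and $o(1)$ refers to $N\to\infty$, uniformly in the times below. We may assume $e^{-P}\le K^{-3}$ and $1/K\le\alpha<1$. Write $\|x\|_*=(\mathbb E\|x\|_N^2)^{1/2}$.

**Step 1: the martingale.** Realize $(X,\varepsilon)$ as the endpoint of a Brownian motion $(X_t,\varepsilon_t)_{t\le1}$. Let $\mathcal F_t$ be generated by its past, $w^0$ and the seed. Put
$$
m_t=\mathbb E[\hat w|\mathcal F_t],\qquad\Sigma_t=\operatorname{Cov}(\hat w|\mathcal F_t),\qquad v(t)=\|\hat w-m_t\|_*^2 .
$$
The function $v$ is continuous and nonincreasing, with $v(1)=0$.

Two conditionally independent outputs given $\mathcal F_t$ have the law of $(\hat w,\hat w^{(t)})$. Their inner product has conditional mean $\|m_t\|^2$ and conditional variance at least $\|\Sigma_t\|_F^2$. Overlap concentration thus gives
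$$
\operatorname{Var}\|m_t\|_N^2=o(1),\qquad\mathbb E\|\Sigma_t\|_{\rm op}=o(N).\tag{8}
$$
For $s<t$, let $\Delta=m_t-m_s$. Then $\operatorname{Cov}(\Delta|\mathcal F_s)\preceq\Sigma_s$, and $\|\Delta\|^2=\|m_t\|^2-\|m_s\|^2-2\langle m_s,\Delta\rangle$. By (8), $\|\Delta\|_N^2$ concentrates, so
$$
\mathbb E\|\Delta\|_N=\sqrt{v(s)-v(t)}+o(1).\tag{9}
$$

**Step 2: increments nearly preserve the fit.** The residual $\mathbf r=X(\hat w-w^0)-\varepsilon$ satisfies $\|\mathbf r\|_*\le\sqrt\alpha e^{-P}+o(1)$, by uniform integrability. Apply the $L^2$ contraction $\mathsf D=\mathbb E[\,\cdot\,|\mathcal F_t]-\mathbb E[\,\cdot\,|\mathcal F_s]$:
$$
\mathsf D\mathbf r=\mathsf D[X(\hat w-m_s)]+\zeta=X_s\Delta+\mathsf D[(X-X_s)(\hat w-m_s)]+\zeta.\tag{10}
$$
Here $\zeta=(X_t-X_s)(m_s-w^0)-(\varepsilon_t-\varepsilon_s)=\varsigma h$. The vector $h$ is standard Gaussian and independent of $\mathcal F_s$, and $\varsigma^2=(t-s)(\|m_s-w^0\|_N^2+\sigma^2)$.

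Since $\|X\|_{\rm op}\to1+\sqrt\alpha<2$, the first equality in (10) with $t=1$ gives
$$
\sigma\sqrt{\alpha(1-s)}\le\sqrt\alpha e^{-P}+2\sqrt{v(s)}+o(1).
$$
In particular $v(0)>K^{-4}$. From now on assume $K^2e^{-2P}\le v(s)\le K^{-4}$. Then $\sqrt{1-s}\le C\sqrt\alpha/K$, and the second equality in (10) gives
$$
\|X_s\Delta+\zeta\|_*\le\frac CK\sqrt{\alpha v(s)} .\tag{11}
$$

**Step 3: Gaussian width.** Let $D=\operatorname{diam}\Omega$. For a law $\nu$ on $[-D,D]$, let $F(\nu)$ be the maximum of $\mathbb E[UZ]$ over couplings of $U\sim\nu$ with a standard Gaussian $Z$. By Kantorovich duality,
$$
F(\nu)=\inf_{\phi\ \rm continuous}\Big\{\int\phi\,d\nu+\mathbb E\phi^*(Z)\Big\},\qquad\phi^*(z)=\max_{|u|\le D}\{uz-\phi(u)\}.
$$
The set of laws is compact and $F$ is continuous. So finitely many functions $\phi_1,\dots,\phi_J$ attain the infimum within $\eta=\sqrt\alpha e^{-P}$ for every $\nu$. Let $\nu_i$ be the law of $\Delta_i$ given $\mathcal F_s$, and let $j_i$ be the first suitable index for it.

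The mutual information between $G_0=X_s/\sqrt s$ and $(j_i)_{i\le N}$ is at most $N\ln J$. Apply Talagrand's inequality conditionally on $(j_i)$. It gives a matrix $G$ with the law of $X$, independent of $(j_i)$, such that $\mathbb E\|G-G_0\|_F^2\le2\ln J$. Generate $G$ from $G_0$, $(j_i)$ and fresh randomness. It is then conditionally independent of $(\Delta,h)$ given $\mathcal F_s$, and (8) gives
$$
\mathbb E\|(G-G_0)\Delta\|_N\le\mathbb E\Big[\|G-G_0\|_F\sqrt{\|\Sigma_s\|_{\rm op}/N}\Big]=o(1).\tag{12}
$$

Given $(j_i)$, the matrix $[\sqrt NG,\ h]$ is standard Gaussian. Apply Gordon's inequality to the vectors $(x/\sqrt N,a)$, with $x\in[-D,D]^N$ and $a$ in a fixed bounded interval. Conditionally on $(j_i)$,
$$
\mathbb E\min_{x,a}\Big\{\|Gx+ah\|_N-\sqrt\alpha\|x\|_N+\frac1N\sum_i\phi_{j_i}(x_i)\Big\}\ge-\frac1N\sum_i\mathbb E\phi_{j_i}^*(Z)-o(1).
$$
Substitute $x=\Delta$ and $a=\varsigma/\sqrt s$. The latter is bounded outside an event of probability $o(1)$, on which the expression in braces is still bounded below. Using (9), (11) and (12), we obtain for large $N$
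$$
\frac1N\sum_i\mathbb EF(\nu_i)\ge\sqrt{\alpha(v(s)-v(t))}-\frac CK\sqrt{\alpha v(s)} .\tag{13}
$$

**Step 4: one coordinate.** Fix one $N$ for which (13) holds for all admissible $s<t$. Let $W=\hat w_I$ for an independent uniform index $I$, and let $p$ be its law. Given the $v_k$, choose times $t_k$ with $v(t_k)=v_k$.

Conditionally on $(I,\mathcal F_{t_{k-1}})$, couple $(m_{t_k}-m_{t_{k-1}})_I$ monotonically with a standard Gaussian $Z_k$, using a fresh uniform variable $U_k$. The monotone coupling attains $F$. Put $\mathcal G_k=\sigma(I,\mathcal F_{t_k},U_1,\dots,U_k)$. Then $\mathbb E[W|\mathcal G_k]=(m_{t_k})_I$, and $Z_k$ is independent of $\mathcal G_{k-1}$. Finally, $\mathbb E[WZ_k]$ equals the left side of (13) for $(s,t)=(t_{k-1},t_k)$. ∎

## Appendix B. Proof of Proposition 2

### B.1. A Deterministic Inequality

**Lemma 4.** *Let $0<V'<V/2$. Let $a:(0,V)\to(0,\infty]$ be a step function with at most $r$ finite values, and put $\Theta=\int_0^Va^{-2}$. Suppose that every bounded $\lambda\ge0$ supported in $[V',V]$ satisfies*
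$$
\int_0^V\lambda\,dx\le\int_0^V\frac{\sqrt{\Lambda(x)}}{a(x)}\,dx,\qquad\Lambda(x)=\int_x^V\lambda^2 .\tag{14}
$$
*If $L=\frac12\ln(V/V')-\ln(6(1+\Theta))$ is positive, then $\Theta\ge(r+1)f(L/(r+1))$.*

*Proof.* Divide $[V/2,V]$ into $\lfloor4\Theta\rfloor+1$ equal parts. One part $[x_0,x_0+h]$ has $\int a^{-2}\le\frac14$, and $h\ge V/(8(1+\Theta))$. Solve
$$
u'=\frac1a-\frac1{2u},\qquad u(x_0)=u_0:=\frac{\sqrt h}2,
$$
leftward to $V'$. The solution stays positive, because it increases leftward whenever $u<a/2$. Put $u_1=u(V')$.

Take $\lambda=h^{-1/2}$ on $[x_0,x_0+h]$. On $[V',x_0]$ take $\lambda=\sqrt\Lambda/u$, where $\Lambda(x)=\exp\int_x^{x_0}u^{-2}$. Elsewhere take $\lambda=0$. We integrate $\sqrt\Lambda/a-\lambda$ over three ranges.

- On $[x_0,V]$ the integral is at most $-u_0$, by Cauchy–Schwarz.
- On $[V',x_0]$ the integrand is $(u\sqrt\Lambda)'$, so the integral is $u_0-u_1\sqrt{\Lambda(V')}$.
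- On $[0,V']$ the integral is at most $\sqrt{\Lambda(V')\,\Theta V'}$.

By (14), $u_1\le\sqrt{\Theta V'}$. Hence $\ln(u_0/u_1)\ge L$.

Let $\mathcal A$ consist of $u_0$, $u_1$ and the finite values of $a$. Let $\Psi$ have derivative $2u/D_{\mathcal A}(u)$ on $[u_1,u_0]$ and zero elsewhere. Since $2uu'=2u/a-1\le D_{\mathcal A}(u)/a^2$, we have $\frac d{dx}\Psi(u(x))\le a^{-2}$ almost everywhere. By (1),
$$
\Theta\ge\Psi(u_0)-\Psi(u_1)=\sum_if(\beta_i),
$$
where the $\beta_i$ are the logarithmic gaps of $\mathcal A\cap[u_1,u_0]$. There are at most $r+1$ of them, and their sum is at least $L$. The claim follows because $f$ is convex and increasing on $[0,\infty)$, with $f(0)=0$. ∎

### B.2. Reduction to the Lemma

Apply Proposition 1 with
$$
v_k=\frac{g^2}K\,e^{-2\sqrt T-2k/T},\qquad0\le k\le n=T(T-2\sqrt T).
$$
Put $m_k=\mathbb E[W|\mathcal G_k]$ and $\delta_k=\sqrt{\alpha(v_{k-1}-v_k)}$. Then
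$$
\delta_k\ge\sqrt{\frac{\alpha v_{k-1}}T}\ge\frac{e^{\sqrt T}}{\sqrt{2\gamma T}}\,\frac{g'\theta}K .
$$
Call a term *negligible* if its absolute value is at most $\delta_k/T^2$. The error in (2) is negligible. So are the following three kinds of term.

(a) Terms of size $O(T^{14}g'\theta/K)$.

(b) Terms of size $O_T(g/K)$, because $\theta\to\infty$.

(c) Terms $\mathbb E[UZ_k]$ with $\mathbb EU^2\le T^{17}v_{k-1}$ and $\Pr(U\ne0)\le4e^{-2\sqrt T}/K$. By Cauchy–Schwarz and (4), these are $O(T^9e^{-\sqrt T}\sqrt{\alpha v_{k-1}})$.

**Step 1: the coarse and fine parts.** The term $\mathbb E[RZ_k]$ is of kind (a).

Let $\hat W_k$ be the value of $W^\sharp$ at the level nearest to $m_k$. That level is within $2|W-m_k|$ of $W$. If $\hat W_k\ne W^\sharp$, condition 1 gives $|W-m_k|\ge g/2$ and $|W^\sharp-\hat W_k|\le6T^8|W-m_k|$. In particular,
$$
\Pr(\hat W_k\ne W^\sharp)\le4v_k/g^2\le4e^{-2\sqrt T}/K.\tag{15}
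$$
So $\mathbb E[W^\sharp Z_k]=\mathbb E[(W^\sharp-\hat W_{k-1})Z_k]$ is of kind (c).

**Step 2: a stopping time.** Let $\tau$ be the first $k\ge0$ with $\Pr(Y\ne0|\mathcal G_k)>1/T$, capped at $n$. Doob's inequality gives $\Pr(\tau<n)\le T^5/K$. The event $\{\tau<k\}$ is independent of $Z_k$, and $|Y|\le2T^8g$. So $\mathbb E[Y1_{\tau<k}Z_k]$ is of kind (b).

**Step 3: variance before the stopping time.** Put $\tilde Y=\min\{|Y|,g\}\,1_{|Y|\ge T^{10}g'}$. Let $W'$ be a conditionally independent copy of $W$ given $\mathcal G_k$, with middle part $Y'$. If $Y'=0$, conditions 1 and 2 give $|W-W'|\ge(1-2T^{-2})\tilde Y$, whether or not the two lie in the same cluster. Hence, for $k<n$,
$$
v_k=\tfrac12\mathbb E(W-W')^2\ge\mathbb E\big[(W-W')^2;\,Y\ne0,\,Y'=0\big]\ge\Big(1-\frac2T\Big)\mathbb E[\tilde Y^2;\,\tau>k].\tag{16}
$$

**Step 4: the main term.** Let $\mathcal E=\{T^{10}g'\le|Y|\le g,\ \hat W_0=W^\sharp\}$. We remove its complement from $\mathbb E[Y1_{\tau\ge k}Z_k]$ in three parts.

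- The part with $|Y|<T^{10}g'$ is at most $T^{10}g'\,\mathbb E[|Z_k|1_{Y\ne0}]$. By (4), it is of kind (a).
- The event $\{|Y|>g,\ \tau\ge k\}$ has probability at most $2v_{k-1}/g^2$, by (16). Its part is of kind (c).
- The remaining part, where $\hat W_0\ne W^\sharp$, is of kind (c) by (15) and (16).

Together with (2), Steps 1–4 give
$$
\mathbb E[Y1_{\mathcal E}1_{\tau\ge k}Z_k]\ge(1-1/T)\,\delta_k\qquad(1\le k\le n).\tag{17}
$$

**Step 5: entropy.** Split $\mathcal E\cap\{\tau\ge1\}$ into atoms $B$ according to the value of $(W^\sharp,Y,\tau)$. There are at most $2T^2n$ atoms. Let atom $B$ have probability $q_B$, cluster $C_B$, value $y_B$ of $Y$, and time $j_B$. Put $\ell_B=\ln(e+Kp(C_B))$.

For $\lambda_1,\dots,\lambda_n\ge0$, the sum $S_j=\sum_{k\le j}\lambda_kZ_k$ is Gaussian with variance $\Lambda_j=\sum_{k\le j}\lambda_k^2$, and it is independent of $\mathcal G_0$. The atom $B$ lies in the $\mathcal G_0$-event that $\hat W_0$ takes the value belonging to $C_B$. By (15), this event has probability at most $p(C_B)+1/K\le e^{\ell_B}/K$. The first bound in (4), together with $x\sqrt{2\ln_+(1/x)}\le1$, gives
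$$
|\mathbb E[1_BS_{j_B}]|\le\sqrt{\Lambda_{j_B}}\,\big(q_B\sqrt{2\ell_B}+1/K\big).
$$
Multiply (17) by $\lambda_k$ and sum. Since $\sqrt{\Lambda_n}\le\sum_k\lambda_k$, the terms $1/K$ are absorbed as in (b). With $\vartheta=1-4/T$, we obtain
$$
\vartheta\sum_k\lambda_k\delta_k\le\sum_B|y_B|\,q_B\sqrt{2\ell_B\Lambda_{j_B}} .\tag{18}
$$

**Step 6: the lemma applies.** Starting from $0$, lay intervals $I_B$ of length $\vartheta\alpha y_B^2q_B$ end to end, in order of decreasing $j_B$. By (16),
$$
\sum_{j_B\ge j}y_B^2q_B\le\frac{v_{j-1}}{1-2/T}\le\frac{v_j}\vartheta,
$$
so $I_B\subset[0,\alpha v_{j_B}]$. Put $a=\vartheta^2\alpha|y_B|/\sqrt{2\ell_B}$ on $I_B$, and $a=\infty$ elsewhere. This function has at most $r$ finite values, and
$$
\Theta=\int a^{-2}=\vartheta^{-3}\,\frac2\alpha\sum_Bq_B\ell_B\le\vartheta^{-3}\mathcal C=O(T^4).
$$

Let $V=\alpha v_0$ and $V'=\alpha v_n$. Given a function $\lambda$, set $\lambda_k^2=\int_{\alpha v_k}^{\alpha v_{k-1}}\lambda^2$. Then $\int\lambda\le\sum_k\lambda_k\delta_k$, and $\Lambda_{j_B}\le\Lambda(x)$ on $I_B$. So (18) implies (14). In Lemma 4,
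$$
L=T-2\sqrt T-O(\ln T)\ge T-3\sqrt T.
$$
Since $\vartheta^3\ge1-12/T$, inequality (3) follows. ∎

## Appendix C. Proof of Theorem 1

**Upper bound.** For fixed $w$ and given $w^0$, the entries of $y-Xw$ are independent centered Gaussians of variance at least $\sigma^2$. Hence
$$
\Pr(\|y-Xw\|^2\le Me^{-2P})\le(e^{1-2P}/\sigma^2)^{M/2}.
$$
A union bound over $K^N$ vectors gives $P_{\rm opt}\le\gamma K+\frac12\ln(e/\sigma^2)$.

**Lower bound.** Fix $0<\eta<\frac14$, and put
$$
P=(1-2\eta)\gamma K,\qquad\delta=e^{-P},\qquad J=\lfloor K\min\{\eta/5,\gamma/2\}\rfloor .
$$
Let $d_1>\dots>d_J$ be the $J$ largest levels in $(0,\eta K/2]$. For either quantizer and large $K$, each $d_i$ is at distance at least $e^{-Pi/J}$ from the other points of $\{\pm K,d_1,\dots,d_J\}$.

*Centering.* Let $m=O^\top\Gamma^{-1/2}y$ be the minimum-norm solution of $Xm=y$, in the notation of Section 5. Its direction is uniform, and $\|m\|_N$ tends to a constant in $(0,1)$. Given $m$, the row space of $X$ has the law of the span of $m$ and the rows of an independent $(M-1)\times N$ matrix $G$ with $\mathcal N(0,1/N)$ entries. We identify the two spaces.

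With high probability, $\|X\|_{\rm op}\le2$, and the matrix formed by $m^\top/\|m\|$ and $G$ has smallest singular value at least $\frac12$. Let $m'$ be $m$ clipped to $[-\eta K/2,\eta K/2]$. Gaussian tail bounds give $\|m-m'\|_N\le\delta$ with high probability. For $x=w-m'$ we then have
$$
\|y-Xw\|\le4\|Gx\|+4|\langle x,m\rangle|/\|m\|+2\delta\sqrt N.\tag{19}
$$

Condition on a typical $m$. Let $\nu$ be a product law under which $w_i$ equals each $d_j$ with probability $(1-\eta)/J$. The remaining mass $\eta$ is split between $\pm K$ so that $w_i$ has mean $m_i'$. Then $V=\mathbb E_\nu\|x\|_N^2\in[\eta K^2/4,K^2]$.

Let $\mathcal S$ be the set of $w$ in the support of $\nu$ for which $\|x\|^2$, $\langle x,m\rangle$ and the number of occurrences of each $d_j$ are within $N^{3/4}$ of their means. Then $\nu(\mathcal S)\to1$.

*Second moment.* Define
$$
\mathcal Z=\int_{\mathcal S}\big(1+\|x\|_N^2/\delta^2\big)^{(M-1)/2}\,e^{-\|Gx\|^2/(2\delta^2)}\,\nu(dw).
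$$
Gaussian integration gives $\mathbb E\mathcal Z=\nu(\mathcal S)$ and
$$
\mathbb E\mathcal Z^2=\iint_{\mathcal S^2}(1-q^2)^{-(M-1)/2}\,d\nu\,d\nu,\qquad
q=\frac{\langle x,x'\rangle/N}{\sqrt{(\delta^2+\|x\|_N^2)(\delta^2+\|x'\|_N^2)}} .
$$
By Hoeffding's inequality, the pairs in $\mathcal S^2$ with $|q|\ge t$ have mass at most $2e^{-c\eta^2Nt^2}$. Where $1-|q|\ge e^{-2\sqrt K}$, the integrand is at most $\exp(C\sqrt KMq^2)$. Since $\alpha\sqrt K\to0$, these pairs contribute $O(1)$.

For the other pairs, we use
$$
1-|q|=\frac{\delta^2+\frac12\min_\pm\|x\pm x'\|_N^2}{\delta^2+V}+o_N(1).
$$
They therefore lie in shells $e^{-2s-2}<1-|q|\le e^{-2s}$, with integers $\lfloor\sqrt K\rfloor\le s\le P+\ln(2K)$. In such a shell the integrand is at most $e^{\alpha(s+1)N}$. Given $w$, the vector $w'$ lies in one of two balls of $\|\cdot\|_N$-radius $2Ke^{-s}$.

Put $k=\lfloor J(s-3\ln K)/P\rfloor\le J$. The *pattern* of $w'$ records, for each coordinate, which of $d_1,\dots,d_k$ it equals, if any. These levels are at distance at least $K^3e^{-s}$ from all other points of the support. So two patterns in one ball differ in at most $16N/K^4$ coordinates, and the ball contains at most $e^{N/K^2}$ patterns.

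A pattern that occurs in $\mathcal S$ has probability at most $J^{-(1-\eta)kN/J+o(N)}$. The part of $\mathcal S$ in the ball thus has mass at most
$$
\exp\Big\{-\Big(\frac{1-\eta}{1-2\eta}-o_K(1)\Big)\alpha sN\Big\}.
$$
For large $K$ this outweighs the integrand in every shell. Hence $\mathbb E\mathcal Z^2=O(1)$.

*Conclusion.* Under the weight in $\mathcal Z$, the entries of $Gx$ are independent centered Gaussians of variance at most $\delta^2$. So the part of $\mathcal Z$ with $\|Gx\|^2>2M\delta^2$ has mean $o(1)$. The second-moment inequality, applied to the rest, gives $\min_{\mathcal S}\|Gx\|\le\delta\sqrt{2M}$ with probability bounded away from zero.

This minimum is a $2K$-Lipschitz function of the standardized entries of $G$. By Gaussian concentration, it is at most $2\delta\sqrt M$ with probability tending to one. Now (19) gives $P_{\rm opt}\ge P-O(\ln K)$. Letting $\eta\downarrow0$ completes the proof. ∎
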